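\documentclass[11pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Eh}{\widehat{\mathcal{E}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Res}{Res}

\begin{document}

\title{Least Control Energy of Multi-Agent Systems on a Prescribed Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A consensus network of single integrators can be made controllable by its edge weights exactly when its leaders root a spanning forest. This paper asks how small the worst-case control energy can be made on a prescribed graph, with unit time horizon and arbitrary positive weights. For every connected undirected graph with $n$ agents and any single leader, the least energy over symmetric weights is $\exp(\pi\sqrt{2n}+O(n^{1/4}\log^2n))$. Thus the leading term of the exponent does not depend on the topology. For a directed graph with a spanning tree rooted at a single leader, the exponent lies between $\pi\sqrt n$ and $\pi\sqrt{2n}$ up to $O(\log n)$, and every intermediate constant occurs. For a directed graph and an energy budget $E$ above a fixed power of $n$, the fewest leaders are characterized, up to constant factors in number and size, by the fewest trees of size about $\log^2E$ in a spanning forest. An approximation algorithm for selecting them is given.\\
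\textbf{keywords:} Multi-agent systems; Control energy; Weight adjustment; Leader selection
\end{abstract}

\section{Introduction}

In a leader-follower multi-agent system, a few agents receive external inputs and the others only run a consensus protocol. Whether the whole group can be steered in this way has been studied since Tanner \cite{Tanner}. Zhao, Guan and Wang \cite{ZGW} treated the question as one of design, with two tools: selecting leaders and adjusting edge weights. They showed that suitable weights exist, i.e.\ the system is structurally controllable in the sense of Lin \cite{Lin}, if and only if the leaders root a spanning forest. They also stressed that a qualitative criterion does not tell the designer which weights to use. Almost all weights give a controllability matrix of full rank, so the rank cannot separate good designs from useless ones. The energy that the leaders must spend can.

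There is a large literature on control energy when the weights are given. Pasqualetti, Zampieri and Bullo \cite{PZB} and Olshevsky \cite{Ol16} proved lower bounds in discrete time, in terms of the eigenvalues and the conditioning of the eigenvectors. In continuous time, rational approximation gives bounds that depend on the spectral interval \cite{Penzl,BT}; the non-normal case is discussed in \cite{BES}. The energy has also been related to the length of control chains \cite{CWWL} and to the distance of the eigenvalues from the imaginary axis \cite{LA}. Becker et al.\ \cite{BPPP} tune weights by numerical optimization. To our knowledge, the growth of the optimum over all weights on a prescribed graph has not been determined.

This paper studies that optimum, for single integrators and with no upper bound on the weights. There are three contributions. (i) For every connected undirected graph and any single leader, the least energy over symmetric weights is $\exp((1+o(1))\pi\sqrt{2n})$. A path, a star and a complete graph are therefore equally hard to control, to leading order in the exponent, once their weights are chosen well. (ii) For a directed graph with a spanning tree rooted at a single leader, the topology matters, but it changes the leading term of the exponent by at most a factor $\sqrt2$. For a directed tree this term is identified, unless a positive fraction of the nodes have height near $\sqrt n$. (iii) For directed graphs and budgets $E$ above a fixed power of $n$, the spanning forest criterion of \cite{ZGW} has a quantitative form: up to constant factors, one leader is needed for each tree of size $\log^2E$.

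The weights used here are spaced like the tapered exponential clusters of rational approximation, a subject that begins with Newman \cite{Newman}; see \cite{TNW}. The main difficulty in (i) is that a sparse graph does not allow its eigenvalues and eigenvectors to be assigned freely.

Section 2 contains the model and some tools. Section 3 treats weight adjustment and Section 4 treats leader selection. Applications are in Section 5 and conclusions in Section 6. The lower bounds are proved in the Appendix.

$\mathbf{Notations:}$ $\one$ is the all-ones vector, $\|\cdot\|$ is the Euclidean or spectral norm, and $\preceq$ is the semidefinite order. Other matrix inequalities are entrywise. We write $A+s$ for $A+sI$. Logarithms are natural, and constants in $O(\cdot)$ are absolute unless stated otherwise.

\section{Preliminaries and problem formulation}

\subsection{Graph theory}

Let $\mathbb G$ be a directed graph with $n\ge2$ nodes. An edge from $j$ to $i$ carries a weight $w_{ij}>0$, and the Laplacian is given by $(Lx)_i=\sum_jw_{ij}(x_i-x_j)$. An undirected graph has each edge in both directions, and its weights are \emph{symmetric} if $w_{ij}=w_{ji}$. Trees are directed away from their roots. There are $m$ leaders, and the other nodes are followers. We assume that every node can be reached from a leader, since otherwise no weights give controllability. For a set $X$ of followers, $\partial X$ is the set of nodes outside $X$ with an edge into $X$.

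\begin{definition}
The bottleneck ratio $\rho$ is the maximum of $|X|/|\partial X|$ over nonempty sets of followers, and is $0$ if there are no followers. The forest size $\tau$ is the least possible number of nodes in the largest tree of a spanning forest whose roots are the leaders.
\end{definition}

Clearly $\rho\ge n/m-1$. With one leader, $\rho=n-1$ and $\tau=n$. In a directed tree led by its root, the \emph{height} of a node is the length of the longest path starting there, and $n_\ell$ denotes the number of followers of height at least $\ell$.

\subsection{Problem formulation}

As in \cite{ZGW}, the system is
\begin{equation}\label{sys}
\dot x=-Lx+Bu,
\end{equation}
where the columns of $B$ are the coordinate vectors of the leaders.

\begin{definition}
The control energy is $\En(L)=1/\lambda_{\min}\big(\int_0^1e^{-Lt}BB^Te^{-L^Tt}dt\big)$. Its infimum over all weights on $\mathbb G$ is $\En^*$. For an undirected graph, its infimum over symmetric weights is $\En^*_{\rm sym}$.
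\end{definition}

Thus $\En(L)$ is the least value of $\int_0^1\|u\|^2dt$ that suffices to steer $0$ to any unit vector. Since $e^{-Lt}$ is stochastic, $\En(L)\ge1$. By rescaling time, a horizon $T$ only divides the two infima by $T$. By continuity, allowing zero weights does not change them.

\subsection{Some tools}

It is convenient to use a discounted Gramian:
\[
W=\int_0^\infty e^{-2t}e^{-Lt}BB^Te^{-L^Tt}dt,\qquad \Eh(L)=1/\lambda_{\min}(W)\ge2 .
\]

\begin{lemma}\label{disc}
$\Eh(L)\le e^2\En(L)$. Moreover, $\En(\eta L)\le2\eta\,\Eh(L)$ whenever $e^{2\eta}\ge n\Eh(L)$.
\end{lemma}
Proof: The first claim is immediate. The Gramian of $\eta L$ with discount $e^{-2\eta t}$ is $W/\eta$. The part of it coming from $t\ge1$ has norm at most $ne^{-2\eta}/(2\eta)\le\lambda_{\min}(W)/(2\eta)$. $\square$

\begin{lemma}\label{der}
For any weights, a solution of (\ref{sys}) with $x(0)=0$ satisfies $\|\dot x\|_{L^2(0,1)}\le n^2\|u\|_{L^2(0,1)}$.
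\end{lemma}
Proof: By Plancherel's theorem, it suffices to bound the entries of $z(z+L)^{-1}$ by $n$ for $\operatorname{Re}z>0$. By continuity, assume that all off-diagonal entries of $L$ are negative. Take $p>0$ with $p^TL=0$, and let $D=\diag(p)$. Then $DL$ has zero row and column sums, so it is a positive combination of Laplacians of unit-weight directed cycles. These are normal, with eigenvalues in the sector $|\arg\zeta|\le\pi/2-\pi/n$ of Dmitriev and Dynkin \cite{DD}. Hence $x^*DLx$ lies in this sector for all $x$.

For $x=(z+L)^{-1}e_i$, this gives
\[
p_i|x_i|=|z\,x^*Dx+x^*DLx|\ge|z|\sin(\pi/n)\,p_i|x_i|^2,
\]
so $|zx_i|\le n/2$. Each row $v\ne i$ of $(z+L)x=e_i$ gives $|x_v|<\|x\|_\infty$, so $x_i$ is the largest entry in modulus. $\square$

Two unimodal kernels will appear:
\[
\psi(u)=\log\coth\frac{|u|}2,\qquad \chi(u)=\log\frac{2e^u+1}{\max\{1,\,2e^u-1\}} .
\]
Expanding the logarithm and using $\sum_{k\text{ odd}}k^{-2}\cos k\theta=\frac\pi4(\frac\pi2-|\theta|)$ for $|\theta|\le\pi$, we get
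\begin{equation}\label{int}
\int_0^\infty\log\Big|\frac{s+\mu}{s-\mu}\Big|\frac{ds}s=\pi\Big(\frac\pi2-|\arg\mu|\Big),\qquad\mu\ne0 .
\end{equation}
In particular $\int_{\mathbb R}\psi=\pi^2/2$. The inversion formula for the dilogarithm and its value at $\frac12$ give
\[
\int_{\mathbb R}\chi=\big(-\mathrm{Li}_2(-2)-\mathrm{Li}_2(-\tfrac12)\big)+\mathrm{Li}_2(\tfrac12)=\Big(\frac{\pi^2}6+\frac{\log^22}2\Big)+\Big(\frac{\pi^2}{12}-\frac{\log^22}2\Big)=\frac{\pi^2}4 .
\]
Both kernels decay exponentially, so a change of variable gives, for all real $t$,
\begin{equation}\label{ker}
\max\Big\{\int_0^\infty\psi(\pi\sqrt{2x}-t)\,dx,\ \int_0^\infty\chi(\pi\sqrt x-t)\,dx\Big\}\le\frac{\max\{t,0\}}2+O(1).
\end{equation}

\begin{lemma}\label{rat}
Let $a_0,\dots,a_q>0$ be distinct. Let $g(z)=F(z)/\prod_j(z+a_j)$, with $F$ a polynomial of degree at most $q$, be the Laplace transform of a function of norm at most $1$ in $L^2(0,\infty)$. Then, for $\operatorname{Re}z\neq0$,
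\[
|F(z)|\le\frac{\prod_j(|z|+a_j)}{\sqrt{2|\operatorname{Re}z|}},\qquad
|\Res_{-a_j}g|\le\sqrt{2a_j}\,\prod_{i\ne j}\frac{a_i+a_j}{|a_i-a_j|}.
\]
\end{lemma}
Proof: The Cauchy--Schwarz inequality gives $|g(z)|\le(2\operatorname{Re}z)^{-1/2}$ for $\operatorname{Re}z>0$. Replacing $F(z)$ by $F(-z)$ preserves the norm, by Plancherel's theorem. This proves the first bound, and $z=-a_j$ gives the second. $\square$

\section{Weight adjustment problem}

\begin{problem}
Given the graph and the leaders, determine $\En^*$ or $\En^*_{\rm sym}$, and find weights that nearly attain it.
\end{problem}

\subsection{Limits that hold for all weights}

\begin{proposition}\label{low}
The following assertions hold for every choice of weights.\\
1. $\log\En(L)\ge\pi\sqrt\rho-O(\log n)$.\\
2. If the weights are symmetric, $\log\En(L)\ge\pi\sqrt{2\rho}-O(\log n)$.\\
3. For a directed tree with its root as the single leader and any integer $\ell\ge1$, $\log\En(L)\ge\pi\sqrt{2n-n_\ell}-O(\ell\log n)$.
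\end{proposition}
Proof: See the Appendix. $\square$

\subsection{Undirected graphs}

For a rooted tree with symmetric weights, the \emph{grounded Laplacian} $K$ is obtained from $L$ by deleting the row and column of the root. If there are at most $n$ followers, the Cauchy--Schwarz inequality along paths from the root gives $K\succeq(w_{\min}/n^2)I$. For a path we also have $K\preceq4w_{\max}I$.

We first show that a path with monotone weights has no hidden modes, however widely the weights are spread.

\begin{lemma}\label{path}
Let $K$ be the grounded Laplacian of the path $0,1,\dots,d$, where $d\le n$, the root is $0$, and the edge $\{i-1,i\}$ has weight $w_i$, with $w_1\ge\dots\ge w_d>0$. There is an absolute $c>0$ such that every unit eigenvector $\phi$ satisfies $|\one^T\phi|\ge cn^{-4}$, and the logarithms of any two eigenvalues differ by at least $cn^{-8}$.
\end{lemma}
Proof: Fix $\lambda>0$. Let $x_0,\dots,x_d$ satisfy $(Lx)_i=\lambda x_i$ for $1\le i\le d$, with $x_0$ arbitrary. Put $S_i=\sum_{j\ge i}x_j$, $S_{d+1}=0$ and $\epsilon_i=\lambda/w_i$, so that $\epsilon_i$ is nondecreasing. Summing the equations gives
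\begin{equation}\label{rec}
x_i-x_{i-1}=\epsilon_iS_i,\quad\text{that is,}\quad S_{i-1}+S_{i+1}=(2-\epsilon_i)S_i\qquad(1\le i\le d).
\end{equation}
We claim that
\begin{equation}\label{obs}
\|x\|=O(n^4)\,(|x_0|+|S_1|).
\end{equation}
Assume $|x_0|+|S_1|\le1$. Let $i_1$ be the number of indices with $\epsilon_i\le1/(2n^2)$, and $i_2$ the number with $\epsilon_i\le4$.

Put $\bar S=\max_{i\le i_1+1}|S_i|$. By (\ref{rec}), $|x_i|\le1+\bar S/(2n)$ for $i\le i_1$. Hence $\bar S\le1+n+\bar S/2$, and $\bar S=O(n)$.

For $i_1<i\le i_2$ we use a monotone quantity of Sonin--P\'olya type. Put
\[
J_\epsilon(i)=(S_i+S_{i+1})^2+(4/\epsilon-1)(S_i-S_{i+1})^2 .
\]
By (\ref{rec}), $J_{\epsilon_i}(i)=J_{\epsilon_i}(i-1)$. Also $J_\epsilon(i)$ is nonincreasing in $\epsilon$. So in this range
\[
(S_i+S_{i+1})^2\le J_{\epsilon_i}(i)\le J_{\epsilon_{i_1+1}}(i_1)=O(n^4),
\]
and therefore $|S_i|=O(n^3)$ for $i\le i_2+1$.

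For $i>i_2$, (\ref{rec}) gives $|S_{i-1}|\ge2|S_i|-|S_{i+1}|$. Downward induction from $S_{d+1}=0$ gives $|S_i|\le|S_{i-1}|$. This proves (\ref{obs}).

Taking $x_0=0$ gives the eigenvector bound, which also shows that the eigenvalues $\lambda_k$ are simple. Let $c_k=\one^T\phi_k$, where $\phi_k$ are the unit eigenvectors. The vector $(K-\lambda)^{-1}K\one$ solves the equations with $x_0=1$, and for it $S_1=\sum_kc_k^2\lambda_k/(\lambda_k-\lambda)$. This function has a zero $\lambda$ between any two consecutive eigenvalues. At that zero, (\ref{obs}) gives $|c_k|\lambda_k/|\lambda_k-\lambda|=O(n^4)$ for all $k$, and the separation follows. $\square$

\begin{theorem}\label{und}
For an undirected graph with at least one leader in each component,
\[
\pi\sqrt{2\rho}-O(\log n)\le\log\En^*_{\rm sym}\le\pi\sqrt{2\tau}+O\big(\tau^{1/4}\log^2(2\tau)\big).
\]
In particular, for every connected graph and any single leader,
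\[
\log\En^*_{\rm sym}=\pi\sqrt{2n}+O(n^{1/4}\log^2n).
\]
\end{theorem}
Proof: The lower bound is in Proposition \ref{low}. For the upper bound, give weight zero to all edges outside an optimal forest. The system then splits into its trees. So it suffices to treat a tree with leader $0$ and $q$ followers, $1\le q<n$. Below, $n$ is used only as an upper bound on the size, so we may assume that it is large. The proof has five parts.

\smallskip\noindent
Part 1 (blocks). Let $b=\lceil n^{1/4}\rceil$. Join each follower that has children to a child with the largest subtree. This divides the followers into paths, and the route from the leader to any node meets at most $1+\log_2n$ of them. This is the heavy path decomposition \cite{ST}. Group the paths according to their position along such routes. In each group, the paths with at least $b$ nodes form one \emph{long} block. The remaining paths are cut into single nodes: their first nodes form a block, their second nodes form the next block, and so on.

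We obtain $O(b\log n)$ blocks, numbered from $1$. Each is a union of paths, which are all single nodes or all have at least $b$ nodes. The parent of the top node of each path is the leader or lies in an earlier block.

\smallskip\noindent
Part 2 (weights). Label the followers $1,\dots,q$ block by block, path by path, and from top to bottom. If $j$ lies on the path $P$ in block $\beta(j)$, give the edge above $j$ the weight
\begin{equation}\label{wts}
w_j=e^{-t_j},\qquad t_j=\pi\sqrt{2j}+30\beta(j)\log n+\theta_P,\qquad\theta_P\in[0,1/n].
\end{equation}
Then $t_{j+1}-t_j\ge n^{-1/2}$, and weights in different blocks differ by a factor of at least $n^{30}$.

Let $K_P$ be the grounded Laplacian of $P$ together with the edge above it, and let $\bar K=\bigoplus_PK_P$. The number $\theta_P$ shifts the logarithms of all eigenvalues of $K_P$. Choose these numbers one after another so that logarithms of eigenvalues from different paths differ by at least $n^{-4}$. This is possible because the excluded values have measure at most $2n^{-2}$. By Lemma \ref{path}, the logarithms of all eigenvalues of $\bar K$ are then $n^{-9}$-separated.

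\smallskip\noindent
Part 3 (the whole tree). Let $K$ be the grounded Laplacian of the tree. Let $K_P\phi=\lambda\phi$ with $\|\phi\|=1$, and extend $\phi$ by zero. If $w_{\min}$ and $w_{\max}$ are the extreme weights in the block of $P$, then $w_{\min}/n^2\le\lambda\le4w_{\max}$. Write $K=K_-+K_0+K_+$, where the terms come from the edges above the nodes of earlier blocks, of this block, and of later blocks.

We have $K_-\phi=0$ and $K_0\phi=\lambda\phi+r$. Here $r$ is supported at the parent of the top of $P$, and is zero if that parent is the leader. By (\ref{rec}) with $i=1$, $\|r\|\le\lambda|\one^T\phi|\le\lambda\sqrt n$. On the coordinates of earlier blocks, $K_-\succeq n^{28}w_{\max}I$. So there is a vector $\zeta$ supported there with $K_-\zeta=-r$ and $\|\zeta\|\le n^{-27.5}\lambda/w_{\max}$. Since $\|K_+\|\le2n^{-29}w_{\min}$ and $\|K_0+K_+\|\le2nw_{\max}$,
\[
\|(K-\lambda)(\phi+\zeta)\|=\|K_+\phi+(K_0+K_+-\lambda)\zeta\|\le n^{-26}\lambda .
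\]
Thus $K$ has an eigenvalue within relative distance $2n^{-26}$ of each eigenvalue of $\bar K$. By the separation, these $q$ eigenvalues are distinct and exhaust the spectrum of $K$. The same residual bound then shows that the corresponding unit eigenvector is within $O(n^{-16})$ of $\pm\phi$. Writing $e^{-s_k}$ for the eigenvalues of $K$ and $\phi_k$ for its unit eigenvectors, we conclude that
\begin{equation}\label{spec}
|\one^T\phi_k|\ge n^{-5},\qquad|s_j-s_k|\ge n^{-10}\ \ (j\ne k),\qquad0<s_k\le\pi\sqrt{2n}+O(n^{1/4}\log^2n).
\end{equation}

\smallskip\noindent
Part 4 (distribution of the eigenvalues). Let $Y=-\log(4\sin^2(\Theta/2))$, with $\Theta$ uniform on $(0,\pi)$. Put $Y_j=Y$ if $j$ lies in a long block, and $Y_j=0$ otherwise. We claim that, uniformly in $s$,
\begin{equation}\label{weyl}
\#\{k:s_k\le s\}=\sum_j\Pr(t_j+Y_j\le s)+O(n^{1/4}\log n).
\end{equation}
By Part 3, replacing $K$ by $\bar K$ changes the left side by at most $1$. Single nodes contribute equally to both sides.

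For a long path, $K_P=\nabla^T\diag(w_j)\nabla$, where $\nabla$ is the square difference matrix. Put $\epsilon_j=e^{-s}/w_j$. By Sylvester's law of inertia, the number of eigenvalues of $K_P$ that are at least $e^{-s}$ equals the number of nonnegative eigenvalues of $\nabla\nabla^T-\diag(\epsilon_j)$. The matrix $\nabla\nabla^T$ is tridiagonal, with diagonal $(1,2,\dots,2)$, off-diagonal entries $-1$, and spectrum in $[n^{-2},4]$. The term of $j$ on the right of (\ref{weyl}) is $\nu(\epsilon_j)$, where $\nu(\epsilon)=\Pr(4\sin^2(\Theta/2)\ge\epsilon)$.

Call $j$ \emph{stiff} if $\epsilon_j<n^{-2}$, \emph{soft} if $\epsilon_j>4$, and \emph{active} otherwise. These classes are intervals of labels, and there are $O(\sqrt n\log n)$ active nodes. Cut each long path into its stiff part, its soft part, and as few active segments of at most $b$ nodes as possible. Since long paths have at least $b$ nodes, the total number of cuts and of active segments is $O(\sqrt n\log n/b)$. Deleting the two off-diagonal entries at a cut changes the count by at most $2$.

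A stiff part has only nonnegative eigenvalues, and $\nu(\epsilon_j)=1-O(1/n)$ on it. A soft part has none, and $\nu(\epsilon_j)=0$ on it. On an active segment with $d$ nodes, the submatrix of $\nabla\nabla^T$ is, up to rank one, the Toeplitz matrix with eigenvalues $4\sin^2\frac{\pi i}{2d+2}$, $1\le i\le d$. If $\epsilon_j$ runs from $\epsilon'$ to $\epsilon''$ on the segment, both the count and $\sum\nu(\epsilon_j)$ therefore lie between $d\nu(\epsilon'')-O(1)$ and $d\nu(\epsilon')+O(1)$. Since $\epsilon_j$ increases with $j$, the differences $d(\nu(\epsilon')-\nu(\epsilon''))$ add up to at most $b$ over all segments. This proves (\ref{weyl}).

The function $\psi_n=\min\{\psi,\psi(n^{-10})\}$ has total variation $O(\log n)$. Let $\langle\cdot\rangle$ denote the mean over $\Theta$. By (\ref{spec}), (\ref{weyl}) and integration by parts,
\[
\sum_{j\ne k}\psi(s_j-s_k)\le\sum_j\langle\psi_n(t_j+Y_j-s_k)\rangle+O(n^{1/4}\log^2n).
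\]
Suppose that $s_k$ comes from block $\beta$. For $j$ outside this block, $|t_j-s_k|\ge27\log n$. Since $\Pr(|Y|>10\log n)=O(n^{-5})$, these $j$ contribute $O(1)$ in total. Inside the block, $Y_j$ does not depend on $j$, and $30\beta\log n+Y_j\ge0$. Moreover $\pi\sqrt{2j}+\theta_P=\pi\sqrt{2x_j}$ for some $x_j\in[j,j+1]$. For each $\Theta$, the sum over the block is thus part of a Riemann sum, whose error is at most the total variation of $\psi_n$. By (\ref{ker}),
\begin{equation}\label{pot}
\sum_{j\ne k}\psi(s_j-s_k)\le s_k/2+O(n^{1/4}\log^2n).
\end{equation}

\smallskip\noindent
Part 5 (energy). Multiply all weights by $\Lambda=n\exp(\max_ks_k)$. The eigenvalues become $\lambda_k=\Lambda e^{-s_k}\ge n$. Let $L^\circ$ be $L$ with the row of the leader set to zero, and let $W$ be its discounted Gramian. Take $y=(y_0,\sum_ky_k\phi_k)$ with $y^TWy\le1$, and put $c_k=\one^T\phi_k$. The Laplace transform of $e^{-t}y^Te^{-L^\circ t}B$ is
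\[
g(z)=\frac{y_0+\sum_ky_kc_k}{z+1}-\sum_k\frac{y_kc_k}{z+1+\lambda_k}.
\]
Apply Lemma \ref{rat} with $a_0=1$ and $a_k=1+\lambda_k$. Since $\lambda_k\ge n$, the residue at $-1$ is $O(1)$, and
\[
|y_kc_k|\le O(1)\sqrt{\lambda_k}\,\exp\sum_{j\ne k}\psi(s_j-s_k)\le\sqrt\Lambda\,e^{O(n^{1/4}\log^2n)}
\]
by (\ref{pot}). Together with (\ref{spec}), this bounds $\|y\|$ and gives $\log\Eh(L^\circ)\le\pi\sqrt{2n}+O(n^{1/4}\log^2n)$. After the rescaling in Lemma \ref{disc}, the same bound holds for $\log\En(L^\circ)$.

Finally, since $\one^TL=0$, every trajectory of $L^\circ$ is a trajectory of $L$ with the input $\one^T\dot x$. Lemma \ref{der}, applied to $L^\circ$, gives $\En(L)\le n^5\En(L^\circ)$. $\square$

\subsection{Directed graphs}

Proposition 1 of \cite{ZGW} says that a directed tree is controllable from its root when different branches carry different weights. The next theorem shows how the weights should be spaced and what energy results.

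\begin{theorem}\label{dir}
The following two assertions hold.\\
1. For a directed graph in which every node is reachable from a leader,
\[
\pi\sqrt\rho-O(\log n)\le\log\En^*\le\pi\sqrt{2\tau}+O(\log(2\tau)).
\]
2. For a directed tree with its root as the single leader and any integer $\ell\ge1$,
\[
-O(\ell\log n)\le\log\En^*-\pi\sqrt{2n-n_\ell}\le O\big((1+n/\ell)\log n\big).
\]
\end{theorem}
Proof: The lower bounds are in Proposition \ref{low}. The upper bound in assertion 1 follows by applying assertion 2 to each tree of an optimal forest, with $\ell$ equal to its size. It remains to prove the upper bound in assertion 2.

Call a follower \emph{high} if its height is at least $\ell$, and \emph{low} otherwise. At most $n/\ell$ high nodes have no high child. So the high nodes split into at most $n/\ell$ paths, each hanging from the root or from an earlier path. Each of these paths is a block, and the low nodes form a last block. Number the blocks from $1$. Label the root $0$, and label the followers $1,\dots,q=n-1$ block by block, with parents before children. Put
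\[
\xi_j=\max\{j,\,2j-n_\ell\},\qquad t_j=\pi\sqrt{\xi_j}+\beta(j)\log(100n^2),\qquad a_j=\Lambda e^{-t_j},
\]
where $\beta(j)$ is the block of $j$ and $\Lambda$ is chosen so that $a_q=100n^2$. Give the edge into $j$ the weight $w_j=a_j-1$, and put $a_0=1$. Then $\log\Lambda\le\pi\sqrt{2n-n_\ell}+O((1+n/\ell)\log n)$. By Lemma \ref{disc}, it suffices to show that $y^TWy\le1$ implies $\|y\|_\infty=O(n\sqrt\Lambda)$.

Lemma \ref{rat} applies to
\[
g=\sum_ly_lg_l,\qquad g_l(z)=\frac1{z+1}\prod_j\frac{w_j}{z+a_j},
\]
where the product runs over the followers on the path from the root to $l$, including $l$. Write $k'$ for the parent of $k$. In the bounds of Lemma \ref{rat}, $a_0$ and the nodes outside the block under consideration each contribute a factor $1+O(n^{-2})$. We also have $a_j/w_j=1+O(n^{-2})$.

\emph{The root.} Since $y_0=\frac1{2\pi i}\oint_{|z|=2\Lambda}g\,dz$, Lemma \ref{rat} gives $|y_0|=O(\sqrt\Lambda)$.

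\emph{Low nodes.} The $\xi_j$ of low nodes are spaced by $2$. By (\ref{ker}), $\sum_{i\ne j}\psi(t_i-t_j)\le t_j/2+O(1)$ for low $j$, and hence $|\Res_{-a_j}g|=O(\sqrt\Lambda)$. Let $k$ be low, and sum the residues of $g_l/g_{k'}$ at the points $-a_j$ with $j$ in the subtree of $k$. The sum is $w_k$ for $l=k$. It is $0$ for a proper descendant $l$, because all poles are counted and $g_l/g_{k'}=O(|z|^{-2})$ at infinity. It is $0$ for any other $l$, because no pole is counted. For such $j$ the weights decrease along the path to $j$, so
\[
\frac1{|g_{k'}(-a_j)|}=w_j\prod_i\Big(1-\frac{w_j}{w_i}\Big)\le w_k,
\]
where $i$ runs over the followers above $k$. All these $j$ are low. Hence $|y_k|\le\sum_j|\Res_{-a_j}g|=O(n\sqrt\Lambda)$.

\emph{High nodes.} Let $k$ be high, and put $I(h)=\frac1{2\pi iw_k}\oint_{|z|=2a_k}(h/g_{k'})\,dz$. In the block of $k$, the nodes $j<k$ are its ancestors. In the bound for $g/g_{k'}$ on the circle, they contribute the factors $(2a_k+a_j)/w_j$, and the nodes $j\ge k$ contribute $(2a_k+a_j)/(2a_k-a_j)$. Thus
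\[
\Big|\frac{g(z)}{g_{k'}(z)}\Big|\le\frac{O(a_k)}{\sqrt{|\operatorname{Re}z|}}\exp\sum_{j:\,\beta(j)=\beta(k)}\chi(t_j-t_k)\le\frac{O(a_k)\,e^{t_k/2}}{\sqrt{|\operatorname{Re}z|}}
\]
by (\ref{ker}). Hence $|I(g)|=O(\sqrt\Lambda)$.

As before, $I(g_k)=1$, and $I(g_l)=0$ for proper ancestors and proper descendants of $k$. For any other $l$, all poles of $g_l/g_{k'}$ come from other blocks, so the circle may be shrunk to $|z|=a_k/n$. If no pole comes from a later block, $I(g_l)=0$. Otherwise, one factor of $g_l/g_{k'}$ has modulus at most $1/(50n)$ on this circle, and each other factor has modulus at most $(1+1/n)^2$. So $|I(g_l)|\le1/(2n)$. Therefore $|y_k|\le O(\sqrt\Lambda)+\frac12\|y\|_\infty$.

The three cases together give $\|y\|_\infty=O(n\sqrt\Lambda)$. $\square$

\begin{remark}
In assertion 2, take $\ell$ near $\sqrt n/\log^2n$ in the lower bound and near $\sqrt n\log^2n$ in the upper bound. If only $o(n)$ nodes have height between these values, $\log\En^*$ is determined up to a factor $1+o(1)$.
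\end{remark}

\section{Leader selection problem}

\begin{problem}
Given a directed graph and a budget $E$, find the least number $r(E)$ of leaders for which some weights give $\En(L)\le E$.
\end{problem}

For $t\ge1$, let $f(t)$ be the least number of trees in a spanning forest whose trees have at most $t$ nodes each. Without a budget, the answer is $f(n)$ by Corollary 3 of \cite{ZGW}.

A \emph{$t$-flow} sends one unit from every node to the leaders, against the direction of the edges, so that the load of each node is at most $t$. The load is the total amount passing through the node, including its own unit. The next lemma adapts the cycle cancelling method of Chen et al.\ \cite{Conf} for confluent flows, by allowing new roots.

\begin{lemma}\label{flow}
If $t\ge1+\rho$, a $t$-flow exists. From a $t$-flow with $m$ leaders one can construct, in polynomial time, a spanning forest with at most $2m$ trees of at most $2t$ nodes each.
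\end{lemma}
Proof: Consider a cut that removes a set $S$ of nodes, at cost $t$ each, and some unit supplies. Let $X$ be the set of nodes outside $S$ that no leader reaches while avoiding $S$. Then $X$ consists of followers and $\partial X\subseteq S$, so $|X|\le\rho|S|$. The cut costs at least $t|S|+n-|S|-|X|\ge n$. The max-flow min-cut theorem gives the flow.

For the second claim, we maintain disjoint trees, each open or closed, and a flow from the remaining \emph{free} nodes to the open trees. Free nodes have load at most $t$. For each tree, size plus inflow is at most $2t$. Initially each leader is an open tree, and flow stops at the first leader it meets.

Regard each open tree as one vertex. Form a directed graph from the arcs carrying flow, and add the reverse of each such arc that ends in a tree. Call a simple cycle trivial if it consists of an arc and its added reverse. On a nontrivial cycle, decrease the flow on the ordinary arcs and increase it equally on the arcs whose reverses are used, until some arc carries nothing. Conservation and the inflows of the trees are preserved, and no load increases. Repeat until all simple cycles are trivial.

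If a free node remains, take a terminal strong component reachable from it. It has at least two vertices, and all its arcs lie on trivial cycles. So its underlying graph is a tree whose edges join free nodes to open trees. Consider one of its leaves.

If the leaf is a free node, it sends all its flow to one tree, and we attach it to that tree. Size plus inflow is unchanged. Otherwise the leaf is an open tree $\mathbb T$ fed by a single free node $v$, and all the flow of $v$ goes directly to trees. Delete the outgoing flow of $v$. If $|\mathbb T|\le t$, attach $v$ to $\mathbb T$; size plus inflow is then at most $2t$. If $|\mathbb T|>t$, close $\mathbb T$ and make $v$ the root of a new open tree.

Each round removes a free node. Each new root is matched with a closed tree of more than $t$ nodes. The existence of the flow implies $n\le mt$, so there are at most $m$ new roots. $\square$

\begin{theorem}\label{lead}
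There is an absolute constant $C$ such that, for every directed graph and every $E\ge n^{2C}$,
\[
\frac12\,f\Big(\frac2{\pi^2}\log^2(En^C)\Big)\le r(E)\le f\Big(\frac1{2\pi^2}\log^2(En^{-C})\Big).
\]
Moreover, one can find in polynomial time a set of $O(\log\log E)\,r(E)$ leaders, and a spanning forest rooted at them, for which the weights of Theorem \ref{dir} give energy at most $n^{O(1)}E^2$.
\end{theorem}
Proof: For the upper bound, take the roots of the forest as leaders and apply Theorem \ref{dir}. For the lower bound, put $t=\lfloor\pi^{-2}\log^2(En^C)\rfloor$. If $C$ is large, Proposition \ref{low} shows that every leader set meeting the budget has $1+\rho\le t$. Lemma \ref{flow} then gives $f(2t)\le2r(E)$.

For the algorithm, let $h(S)$ be the largest part of the $n$ unit supplies that can be sent to the leader set $S$ with loads at most $t$. A maximum flow is a monotone submodular function of its set of sinks. Here it is integer valued, with $h(\emptyset)=0$ and $h(\{v\})\le t$. By Wolsey's theorem \cite{Wolsey}, the greedy algorithm reaches $h(S)=n$ with at most $1+\log t$ times the minimum number of nodes. That minimum is at most $r(E)$, by the first paragraph. Lemma \ref{flow} at most doubles the number of leaders, and Theorem \ref{dir} gives $\log\En\le2\pi\sqrt t+O(\log n)\le2\log E+O(\log n)$. $\square$

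\begin{center}
\begin{tabular}{l}
\toprule
\textbf{Algorithm}\\
\midrule
Set $t=\lfloor\pi^{-2}\log^2(En^C)\rfloor$ and $S=\emptyset$.\\
While $h(S)<n$, add to $S$ a node that increases $h$ the most.\\
Turn the resulting $t$-flow into a forest by Lemma \ref{flow}, and take its roots as leaders.\\
Weight each tree as in Theorem \ref{dir}, with $\ell$ equal to its size, and rescale by Lemma \ref{disc}.\\
Give all other edges sufficiently small positive weights.\\
\bottomrule
\end{tabular}
\end{center}

\begin{remark}\label{gap}
Chen et al.\ \cite{Conf} prove that a flow to $m$ sinks can be made confluent, so that each node uses one outgoing arc, at the cost of a factor $1+\log m$ in the largest load. Hence $\tau\le(1+\rho)(1+\log m)$. For fixed leaders, Theorems \ref{und} and \ref{dir} therefore determine the exponent within a factor $O(\sqrt{1+\log m})$ and an additive $O(\log n)$.
\end{remark}

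\section{Applications and examples}

\begin{corollary}
For an $m$-connected undirected graph and any $m$ leaders,
\[
\log\En^*_{\rm sym}=\pi\sqrt{2n/m}+O\big((n/m)^{1/4}\log^2n\big).
\]
\end{corollary}
Proof: By the Gy\H ori--Lov\'asz theorem \cite{Gyori,Lovasz}, an $m$-connected graph can be divided into $m$ connected parts of prescribed sizes, each containing one of $m$ prescribed nodes. So $\tau=\lceil n/m\rceil$, while $\rho\ge n/m-1$. Apply Theorem \ref{und}. $\square$

\begin{corollary}
If a directed graph has a spanning tree in which each node has at most $\Delta$ children, then $r(E)=\Theta(n/\log^2E)$ for $n^{2C}\le E\le e^{\sqrt n}$, with constants depending only on $\Delta$.
\end{corollary}
Proof: Clearly $f(t)\ge n/t$. A lowest node whose subtree has more than $t$ nodes has a child whose subtree has between $(t-1)/\Delta$ and $t$ nodes. Removing such subtrees repeatedly gives $f(t)\le1+\Delta n/(t-1)$. Apply Theorem \ref{lead}. $\square$

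On these graphs one leader gives structural controllability, but a polynomial energy budget requires of order $n/\log^2n$ leaders.

\begin{example}
Fix $\alpha\in[0,1]$. Take a path of $\alpha n+O(1)$ nodes starting at the leader, and attach all other nodes to its last node. If the edges are directed away from the leader, Theorem \ref{dir} with $\ell=1$ and $\ell=\lceil n^{3/4}\rceil$ gives $\log\En^*\sim\pi\sqrt{(2-\alpha)n}$. So every constant between $\pi$ and $\pi\sqrt2$ occurs. If the same graph is undirected, Theorem \ref{und} gives $\log\En^*_{\rm sym}\sim\pi\sqrt{2n}$ for every $\alpha$.
\end{example}

\section{Conclusion}

With one leader and unrestricted symmetric weights, the least control energy has the same leading exponent $\pi\sqrt{2n}$ on all connected undirected graphs. Directed edges can lower this exponent by at most a factor $\sqrt2$. When leaders are also chosen, an energy budget acts, up to constants, as a bound on the tree sizes in a spanning forest. Two questions remain open: the exact constant for a general directed graph, and the gap in Remark \ref{gap} for arbitrary fixed leaders.

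\section{Appendix}

Proof of Proposition \ref{low}

\smallskip\noindent
Part 1 (a determinant inequality). Let $X$ attain $\rho$, and put $N=|X|$ and $\kappa=|\partial X|$. In assertion 3, $X$ is the set of all followers. Since $\En\ge1$, we may assume $N\ge\max\{\kappa,2\}$ and $\En(L)<\infty$.

Form a network on $\partial X\cup X$ by keeping only the edges into $X$, with $\partial X$ as leaders. A trajectory of (\ref{sys}) restricts to a trajectory of this network with input $\dot x_{\partial X}$. Let $W$ be its discounted Gramian and $E=1/\lambda_{\min}(W)$. Lemmas \ref{disc} and \ref{der} give $E\le e^2n^4\En(L)$, so it suffices to bound $E$ from below. We have
\[
\mathcal AW+W\mathcal A^T=BB^T,\qquad\mathcal A=\begin{pmatrix}I&0\\-R&A\end{pmatrix},\qquad B=\begin{pmatrix}I\\0\end{pmatrix}.
\]
Here $R\ge0$, the off-diagonal entries of $A$ are nonpositive, and $A\one=\one+R\one$. In particular $(A+s)^{-1}\ge0$ for $s\ge0$. Multiplying the equation by $W^{-1}$ and taking traces gives $\tr A\le NE/2$.

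Let $s>0$ not be an eigenvalue of $\mathcal A$, and put $H=(A-s)^{-1}R$. Then
\[
(\mathcal A+s)W(\mathcal A+s)^T=(\mathcal A-s)W(\mathcal A-s)^T+2sBB^T,\qquad(\mathcal A-s)^{-1}B=\frac1{1-s}\binom IH .
\]
Taking determinants gives
\begin{equation}\label{det}
\frac{\det(A+s)^2}{\det(A-s)^2}=\det\frac{(1-s)^2I+2s\binom IH^TW^{-1}\binom IH}{(1+s)^2}\le\det\Big(I+\frac{2E}s(I+H^TH)\Big).
\end{equation}

\smallskip\noindent
Part 2 (integration over scales). Suppose that $\Omega\ge1$, and that a function $\Phi\ge0$ satisfies, almost everywhere,
\[
\Phi(s)\le\kappa\log\big(\Omega(1+E/s)\big)\qquad\text{and}\qquad\Phi(s)\le\sum_\mu\log\Big|\frac{s+\mu}{s-\mu}\Big|,
\]
where the sum is over $2N$ numbers with $1/2\le|\mu|\le NE/2$. Then
\begin{equation}\label{scale}
\int_0^\infty\Phi(s)\frac{ds}s\le6+\frac\kappa2\log^2(8N^3\Omega E).
\end{equation}
Indeed, $\log\frac{1+x}{1-x}\le3x$ on $[0,\frac12]$, so each of the ranges $s\le1/(4N)$ and $s\ge N^2E$ contributes at most $3$. Between them, $\Phi(s)\le\kappa\log(2N^2\Omega E/s)$.

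\smallskip\noindent
Part 3 (singular values). For assertion 1, put $p^T=\one^TA^{-1}>0$, $D=\diag(p)$, $Q=DA$ and $M=D^{1/2}AD^{-1/2}$. The row sums of $Q$ are at least the entries of $p$, and its column sums are $1$. Diagonal dominance gives $U=(M+M^T)/2\succeq I/2$ and $|M_{uv}|^2\le M_{uu}M_{vv}$. So the singular values of $M$ lie in $[1/2,\tr A]$. Let $\sigma_1\le\dots\le\sigma_N\le1$ be the singular values of $G=(M-s)(M+s)^{-1}$. We claim that
\begin{equation}\label{sv}
\text{the $j$-th largest eigenvalue of $I+H^TH$ is at most $13N^3\sigma_j^{-2}$.}
\end{equation}

Put $H_+=(A+s)^{-1}R$, so that $D^{1/2}H=G^{-1}D^{1/2}H_+$. The matrix $H_+$ is nonnegative with row sums at most $1$. Hence
\[
\|D^{1/2}H_+\|^2\le p^TH_+\one\le p^T(A+s)^{-1}A\one=\one^T(A+s)^{-1}\one\le N/s .
\]
Let $F=\{v:p_v\le1/(2Ns)\}$. The principal submatrix $A_F$ satisfies $0\le A_F^{-1}\le(A^{-1})_F$, so the row sums of $A_F^{-1}$ are at most $1/(2s)$. For $x=H\xi$, the rows in $F$ of $(A-s)x=R\xi$ read
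\[
A_Fx_F=sx_F+R_F\xi-A_{F,F^c}x_{F^c}.
\]
The coefficients of $\xi$ and $x_{F^c}$ are nonnegative, with row sums at most $A_F\one$. Therefore $\|x_F\|_\infty\le\frac12\|x_F\|_\infty+\max\{\|\xi\|_\infty,\|x_{F^c}\|_\infty\}$. Since $\|x_{F^c}\|_\infty^2\le2Ns\|D^{1/2}x\|^2$, we get
\[
\|H\xi\|^2\le4N\|\xi\|^2+8N^2s\,\|G^{-1}D^{1/2}H_+\xi\|^2,
\]
which proves (\ref{sv}).

For assertion 2, take $D=I$ and $M=U=A$ instead. The eigenvalues of $M$ lie in $[1,\tr A]$, and (\ref{sv}) follows directly from $H=G^{-1}H_+$ and $\|H_+\|^2\le N$.

In both cases the left side of (\ref{det}) is $\prod_j\sigma_j^{-2}$, so (\ref{sv}) gives $\prod_{j>\kappa}\sigma_j^{-2}\le(1+26N^3E/s)^\kappa$. To include the $\kappa$ smallest singular values we truncate the logarithm. Put $\delta=1/N$ and
\[
\omega(\sigma)=\log\frac{1+\delta^2\sigma^2}{\sigma^2+\delta^2},\qquad\Phi(s)=\sum_j\omega(\sigma_j).
\]
For $0\le\sigma\le1$ we have $0\le\omega(\sigma)\le\min\{\log\sigma^{-2},\log N^2\}$. So the first hypothesis of Part 2 holds with $\Omega=26N^5$.

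Let $\gamma=2\arctan\delta\le2/N$ and
\[
\mathcal M=\begin{pmatrix}M&0\\0&M^T\end{pmatrix}\begin{pmatrix}I\cos\gamma&-I\sin\gamma\\I\sin\gamma&I\cos\gamma\end{pmatrix}.
\]
The two upper blocks of $s\pm\mathcal M$ commute, so
\begin{align*}
\det(s\pm\mathcal M)&=\det(s^2\pm2sU\cos\gamma+M^TM)\\
&=\det\frac{(M\pm s)^T(M\pm s)+\delta^2(M\mp s)^T(M\mp s)}{1+\delta^2}.
\end{align*}
Hence $\Phi(s)=\sum_\mu\log|(s+\mu)/(s-\mu)|$, where $\mu$ runs over the $2N$ eigenvalues of $\mathcal M$. Their moduli lie between the extreme singular values of $M$, so the second hypothesis of Part 2 also holds.

\smallskip\noindent
Part 4 (phases). A matrix with positive definite Hermitian part is $*$-congruent to a matrix $\diag(e^{i\alpha_j})$ with $|\alpha_j|<\pi/2$. The $\alpha_j$ are its \emph{phases}. They are invariant under congruence, and they majorize the arguments of its eigenvalues \cite{Phase}. In particular, the sum of the absolute arguments of the eigenvalues is at most $\sum|\alpha_j|$.

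Let $\alpha_j$ be the phases of $M$. The Hermitian part of $\mathcal M$ is $\diag(U,U)\cos\gamma\succ0$. Applying the congruence for $M$ to both blocks turns $\mathcal M$ into a direct sum of $2\times2$ unitary matrices with determinant $1$ and traces $2\cos\gamma\cos\alpha_j$. So the phases of $\mathcal M$ are $\pm\arccos(\cos\gamma\cos\alpha_j)$, of modulus at most $|\alpha_j|+\gamma$. By (\ref{int}),
\begin{equation}\label{area}
\int_0^\infty\Phi(s)\frac{ds}s\ge\pi^2N-2\pi\sum_j|\alpha_j|-4\pi .
\end{equation}
For symmetric weights all $\alpha_j$ vanish. Then (\ref{scale}) and (\ref{area}) give $\kappa\log^2(208N^8E)\ge2\pi^2N-O(1)$, which proves assertion 2.

In general we use a coefficient argument of Obrechkoff type; compare \cite{EF}. By the matrix-tree theorem, a determinant is a polynomial with nonnegative coefficients in the row sums and the negated off-diagonal entries of the matrix. These quantities are nonnegative for both $Q$ and $Q^T$. So $P(t)=\det(Q+tQ^T)$ has nonnegative coefficients, and $|P(-t)|\le P(t)$ for $t>0$. Since $Q$ is congruent to $M$, $|P(t)|$ is a constant multiple of $\prod_j|t+e^{2i\alpha_j}|$ for real $t$. By (\ref{int}),
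\[
0\le\int_0^\infty\log\frac{P(t)}{|P(-t)|}\frac{dt}t=\pi\sum_j\Big(\frac\pi2-2|\alpha_j|\Big).
\]
Thus $\sum|\alpha_j|\le\pi N/4$. Now (\ref{scale}) and (\ref{area}) give $\kappa\log^2(208N^8E)\ge\pi^2N-O(1)$, which proves assertion 1.

\smallskip\noindent
Part 5 (directed trees). Here $\kappa=1$ and $N=n-1$. The matrix $A$ is triangular with diagonal entries $a_j=w_j+1$, and $H_v$ is the product of $w_j/(a_j-s)$ along the path to $v$. Put $u_j=|a_j-s|/(a_j+s)$. By (\ref{det}), for almost every $s$ there is a path from the root, with a possibly empty set $Z$ of followers, such that
\[
\sum_{j\in Z}2\log(1+s/a_j)+\sum_{j\notin Z}\log u_j^{-2}\le\log(1+2nE/s).
\]
Note that $2\chi(\log\frac s{2a_j})=\min\{2\log(1+s/a_j),\log u_j^{-2}\}$. Define
\[
\Phi(s)=\sum_{\text{height}(j)\ge\ell}2\chi\Big(\log\frac s{2a_j}\Big)+\sum_{\text{height}(j)<\ell}\omega(u_j).
\]
The set $Z$ has at most $\ell$ nodes of height less than $\ell$. So Part 2 applies with $\Omega=2nN^{2\ell}$ and with the numbers $a_j$, each taken twice. Against $ds/s$, each term of the first sum has integral $\pi^2/2$. By (\ref{int}) with $\mu=a_je^{\pm i\gamma}$, each term of the second has integral $\pi^2-2\pi\gamma$. Hence $\log^2(8N^3\Omega E)\ge\pi^2(2n-n_\ell)-O(1)$, which proves assertion 3. $\square$

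\begin{remark}
The designs of Section 3 use very large weights, and polynomially bounded weights cannot replace them. If all weights are at most $n^c$, then $|\mu|\le\tr A$ is polynomial in $n$. The middle range in Part 2 can then be shortened to logarithmic length $O(\log n)$, with a constant depending on $c$. The same proof gives $\log\En(L)\ge c'\rho/\log n-O(\log n)$, where $c'>0$ depends only on $c$.
\end{remark}

\end{document}
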